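# Risk Bounds for Momentum Methods with Biased Gradients: A Short Proof by Pathwise Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the risk-sensitive analysis of generalized momentum methods (GMMs) by Gürbüzbalaban, Syed and Aybat. Their main theorem bounds the finite-horizon risk-sensitive cost for smooth strongly convex objectives under sub-Gaussian, possibly biased, gradient errors. Its proof is a backward induction over conditional value functions built from a modified Lyapunov function. We show that neither device is needed. One weighted sum of the ordinary Lyapunov inequalities bounds the cumulative suboptimality on every sample path, and one tail integral completes the argument. The resulting bound is at most each of the two bounds in the original theorem. We also give a direct proof of the companion formula for quadratic objectives, solving its Riccati equations in closed form. Where the printed statements need a correction, we prove the corrected statement and show why the change is needed.

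**Keywords.** momentum methods, biased gradients, risk sensitivity, high-probability bounds

## 1. Introduction

Momentum speeds up gradient methods, but it can also amplify errors in the gradients. When these errors are biased, averaging does not remove them, and one wants to control the upper tail of the suboptimality as well as its mean.

Gürbüzbalaban, Syed and Aybat [1] study this question for GMMs, a family containing gradient descent, the heavy-ball method and Nesterov's method. For iterates $x_k$ and a noise level $\sigma$, they consider the *risk-sensitive cost*

$$
R_K(\theta)=\frac{2\sigma^2}{\theta(K+1)}\log \mathbb E\exp\Big(\frac{\theta}{2\sigma^2}S_K\Big),\qquad S_K=\sum_{k=0}^K\big(f(x_k)-f_*\big),\tag{1.1}
$$

and the *risk-sensitive index* $R(\theta)=\limsup_{K\to\infty}R_K(\theta)$. Their main result [1, Theorem 5.1] bounds $R_K(\theta)$ for smooth strongly convex $f$ whenever a $4\times4$ matrix inequality is feasible. A companion result [1, Theorem 4.1] evaluates $R(\theta)$ for quadratic $f$ and Gaussian noise. Our theorems carry the same numbers.

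**Contributions.** First, we give a short proof of the main theorem. The matrix inequality yields a Lyapunov recursion $V_j\le pV_{j-1}+qV_{j-2}+r\|w_j\|^2$, where $w_j$ is the gradient error. We multiply it by $h_{K-j}$, where $h_n=1+ph_{n-1}+qh_{n-2}$, and add over $j$. Each of $V_1,\dots,V_K$ then has coefficient one. So $S_K$ is bounded by a constant plus a weighted sum of the $\|w_j\|^2$, and the iterates are eliminated before any expectation is taken.

This removes the modified Lyapunov function, the value functions, their three coupled backward recursions, the eigenvector lemma and the moment expansion of [1, Appendices D and E]. It also gives one bound in place of a minimum of two. We derive the Lyapunov recursion too, which [1] imports from [2]. The whole proof is in Appendices A and C and uses only textbook inequalities for smooth strongly convex functions.

Second, we prove the quadratic formula by one change of variables in a Gaussian integral (Appendix B). The only outside input is the factorization of a positive trigonometric polynomial of degree two. The main theorem does not depend on this part.

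The printed statements need the following corrections.

- In Theorem 5.1, a term $bc_1$ in the matrix inequality should be $bc_1^2$. Our result contains the printed one if $b=0$, $c_1=0$ or $c_1\ge1$, which covers every application in [1]. In the remaining range the printed statement is false (Remark 5.3).
- In Theorem 4.1, the index at the critical value of $\theta$ is usually finite, and the printed definition of a stabilizing solution does not determine that solution (Remark 4.2).

## 2. Related Work

To our knowledge, the proof in [1] is the only earlier proof of the main theorem. Its Lyapunov function and matrix inequality come from Gürbüzbalaban [2], building on Hu and Lessard [3]. We use them in the form quoted in [1, Theorem A.1]. Appendix A is the standard dissipativity argument, and we claim no novelty for it.

The closest precedent for our method is the work of Friedlander and Goh [4, Lemma 2.1 and Theorem 3.5]. For the last iterate of the proximal gradient method, they bound the error pathwise by a discounted sum of squared gradient errors and then condition successively. We follow that order of operations. What we add is the choice of multipliers for the cumulative cost of a two-step recursion, and the observation that this choice yields both bounds of [1]. The weights used in that last comparison are those of [1].

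For quadratics, [1] combines the entropy formula of Glover and Doyle [5] with the theory of $2d\times2d$ Riccati equations, and then reduces the dimension. Exponential moments of squared Gaussian processes have also been studied directly: see Bryc and Smolenski [6] for first-order autoregressions, Bryc and Dembo [7] for stationary processes, and Kleptsyna, Le Breton and Ycart [8] for an approach by factorization. Our proof specializes two classical ideas. One is the link between spectral factors and Riccati equations [9]. The other is the removal of a quadratic exponent by a change of drift, as in the Cameron–Martin formula [10].

**Notation.** Throughout, $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$. Its minimizer is $x_*$, and $f_*=f(x_*)$. For a symmetric $2\times2$ matrix $P$ and scalars or vectors $u,v$, we write

$$P[u,v]=P_{11}\|u\|^2+2P_{12}\langle u,v\rangle+P_{22}\|v\|^2 .$$

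## 3. Preliminaries

Fix $\alpha>0$, $\beta,\nu\ge0$ and a point $x_{-1}=x_0\in\mathbb R^d$. The GMM iterations with gradient errors $w_1,w_2,\dots$ are

$$
y_k=x_k+\nu(x_k-x_{k-1}),\qquad x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\big(\nabla f(y_k)+w_{k+1}\big).\tag{3.1}
$$

### 3.1. The noise model

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $x_0,\dots,x_k$. The errors need not be centered or independent.

**Assumption 3.1.** There is $\sigma>0$ such that, for every $j\ge1$, the error $w_j$ is $\mathcal F_j$-measurable and

$$\mathbb P(\|w_j\|\ge t\mid\mathcal F_{j-1})\le2e^{-t^2/(2\sigma^2)}\qquad\text{for all }t\ge0 .$$

### 3.2. The matrix inequality and the $H_\infty$ bound

Let $\rho_0,\rho_1,\rho_2,\rho_3\in[0,1)$, let $a,b,c_0,c_1\ge0$, and let $\tilde P\succeq0$ be a $2\times2$ matrix. Define

$$
p=\rho_0^2+c_1\rho_1^2+\rho_2^2+\frac{4b(1+\nu)^2L^2}{\mu}c_1,\qquad q=\rho_3^2+\frac{4b\nu^2L^2}{\mu}c_1,
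$$

$$
r=a+\alpha^2\Big(\frac{c_1L}{2}+\tilde P_{11}\Big),\qquad m=c_1+\frac2L\,\tilde r(\tilde P).
$$

Here $\tilde r(\tilde P)=\tilde P_{11}-\tilde P_{12}^2/\tilde P_{22}$ if $\tilde P_{22}\ne0$, and $\tilde r(\tilde P)=\tilde P_{11}$ otherwise.

We state the matrix inequality through its quadratic forms. For $x,x^-,g,w\in\mathbb R^d$, put

$$
y=x+\nu(x-x^-),\qquad x^+=x+\beta(x-x^-)-\alpha(g+w),\qquad \ell_\kappa(z)=\langle g,z-y\rangle+\tfrac\kappa2\|z-y\|^2,
$$

and

$$
\begin{aligned}
\mathcal M_0&=2\langle g-\mu y,\;g-Ly\rangle,\\
\mathcal M_1&=\rho_0^2\ell_\mu(x)+(1-\rho_0^2)\ell_\mu(0)-\ell_L(x^+)+\tfrac{L\alpha^2}{2}\|w\|^2\\
&\qquad+\rho_1^2\tilde P[x,x^-]+\tfrac\mu2\big(\rho_2^2\|x\|^2+\rho_3^2\|x^-\|^2\big),\\
\mathcal M_2&=\rho_0^2\tilde P[x,x^-]-\tilde P[x^+,x]+bc_1^2\|g\|^2+(a+\alpha^2\tilde P_{11})\|w\|^2 .
\end{aligned}
$$

**Assumption 3.2.** We have $p+q<1$, $m>0$, and $\mathcal M_2+c_1\mathcal M_1+c_0\mathcal M_0\ge0$ for all $x,x^-,g,w$.

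These are conditions (i) and (ii) of [1, Theorem A.1], with $bc_1^2$ in place of $bc_1$ in $\mathcal M_2$. Appendix A matches the forms with the matrices printed there. The corresponding bound on the $H_\infty$-norm is

$$\overline H_\infty=\Big(\frac{r}{m(1-p-q)}\Big)^{1/2}.$$

We use it only as a name for this number. Finally, the Lyapunov function along the iterates is

$$V_k=c_1\big(f(x_k)-f_*\big)+\tilde P[x_k-x_*,\,x_{k-1}-x_*]\quad(k\ge0),\qquad V_{-1}=V_0 .$$

## 4. Exact analysis for quadratic objectives

Let $f$ be quadratic, with Hessian eigenvalues $\lambda_1,\dots,\lambda_d$. For an eigenvalue $\lambda$, set

$$
\tilde b_\lambda=\alpha\lambda(1+\nu)-1-\beta,\qquad \tilde c_\lambda=\beta-\alpha\lambda\nu,\qquad \phi_\lambda(z)=1+\tilde b_\lambda z+\tilde c_\lambda z^2,
$$

$$
\tilde A^{(\lambda)}=\begin{bmatrix}-\tilde b_\lambda&-\tilde c_\lambda\\1&0\end{bmatrix},\qquad \mathsf e=\begin{bmatrix}1\\0\end{bmatrix},\qquad \tilde B=-\alpha\mathsf e .
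$$

Call a matrix *stable* if its spectral radius is less than one. The hypothesis $\rho(A_Q)<1$ of [1] says that every $\tilde A^{(\lambda_i)}$ is stable. Equivalently, no $\phi_{\lambda_i}$ vanishes in the closed unit disc. In that case let

$$\tilde s_\lambda=\min_{|z|=1}|\phi_\lambda(z)|,\qquad H_\infty=\frac{\alpha}{\sqrt2}\max_i\frac{\sqrt{\lambda_i}}{\tilde s_{\lambda_i}} .$$

This is the constant of [1, Theorem 3.4]. The expression for $\tilde s_\lambda$ given there results from minimizing
$$|\phi_\lambda(e^{i\omega})|^2=4\tilde c_\lambda\cos^2\omega+2\tilde b_\lambda(1+\tilde c_\lambda)\cos\omega+\tilde b_\lambda^2+(1-\tilde c_\lambda)^2$$
over $\cos\omega\in[-1,1]$.

With $\gamma^2=d/\theta$ and $\tilde A=\tilde A^{(\lambda)}$, consider the Riccati equation

$$
\tilde X=\tilde A^\top\tilde X\tilde A+\tilde A^\top\tilde X\tilde B(\gamma^2-\tilde B^\top\tilde X\tilde B)^{-1}\tilde B^\top\tilde X\tilde A+\tfrac\lambda2\,\mathsf e\mathsf e^\top.\tag{4.1}
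$$

A symmetric solution is *stabilizing* if $\tilde A+\tilde B(\gamma^2-\tilde B^\top\tilde X\tilde B)^{-1}\tilde B^\top\tilde X\tilde A$ is stable.

**Theorem 4.1.** *Let the $w_j$ be i.i.d. $\mathcal N(0,\frac{\sigma^2}{d}\mathsf I_d)$, let every $\tilde A^{(\lambda_i)}$ be stable, and let $\theta>0$.*

*(a) If $\theta H_\infty^2<d$, then (4.1) has a unique stabilizing solution $\tilde X^{(\lambda_i)}$ for each $\lambda=\lambda_i$. This solution is positive semidefinite, and*

$$R(\theta)=-\frac{\sigma^2}{\theta}\sum_{i=1}^d\log\Big(1-\frac\theta d\alpha^2\tilde X_{11}^{(\lambda_i)}\Big).$$

*(b) If $\theta H_\infty^2\le d$, then, with $-\log0=+\infty$,*

$$R(\theta)=-\frac{2\sigma^2}{\theta}\sum_{i=1}^d\log\frac{\tau_i+\sqrt{\tau_i^2-4\tilde c_{\lambda_i}}}{2},$$

*where $t_i=\theta\alpha^2\lambda_i/(2d)$ and $\tau_i=\frac12\sqrt{\phi_{\lambda_i}(1)^2-t_i}+\frac12\sqrt{\phi_{\lambda_i}(-1)^2-t_i}$.*

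*(c) If $\theta H_\infty^2>d$, then $R(\theta)=+\infty$.*

*Proof.* See Appendix B. ∎

**Remark 4.2.** The statement in [1] gives $R(\theta)=+\infty$ also when $\theta H_\infty^2=d$. By (b), this requires $\tau_i=\tilde c_{\lambda_i}=0$ for some $i$. It therefore fails, for example, for every stable heavy-ball method with $\beta>0$.

Also, [1] calls a positive semidefinite solution stabilizing if $\tilde A+\gamma^{-2}\tilde B\tilde B^\top\tilde X$ is stable. Our solution has this property, as we check in Appendix B, but other solutions can have it too. If $\tilde b_\lambda=\frac12$, $\tilde c_\lambda=0$ and $\theta\alpha^2\lambda/(2d)=\frac16$, then $\frac{\gamma^2}{4\alpha^2}\mathsf e\mathsf e^\top$ and $\frac{2\gamma^2}{3\alpha^2}\mathsf e\mathsf e^\top$ both solve (4.1) and pass that test. This is why we use the standard definition.

## 5. Main Results for Strongly Convex Objectives

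We return to general $f$ and biased noise. Define

$$
h_{-2}=h_{-1}=0,\qquad h_n=1+ph_{n-1}+qh_{n-2},\qquad C_n=h_n+qh_{n-1}\qquad(n\ge0),\tag{5.1}
$$

and let $\Phi(t)=\log\frac{1+t}{1-t}$ for $0\le t<1$. Part (a) below is the bound that our argument produces. Part (b) is the conclusion of [1, Theorem 5.1], which is vacuous when $\theta\overline H_\infty^2\ge1$.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. Let $K\ge1$, and let $\theta>0$ satisfy $\theta\overline H_\infty^2<1$.*

*(a) The iterates (3.1) satisfy*

$$
m(K+1)R_K(\theta)\le C_KV_0+\frac{2\sigma^2m}{\theta}\sum_{j=1}^K\Phi\Big(\frac{\theta r\,h_{K-j}}{m}\Big)<\infty.\tag{5.2}
$$

*(b) Consequently,*

$$
R_K(\theta)\le\overline R_K(\theta):=\frac1{m(K+1)}\min\Big\{\frac1J\,\bar c\Big(K,\frac\theta J\Big),\ \bar c(K+1,\theta)\Big\},\tag{5.3}
$$

*where*

$$
\lambda_+=\frac{p+\sqrt{p^2+4q}}2,\qquad J=\frac1{1+\lambda_+-p},\qquad a_{j,N}=\frac{1-\lambda_+^{N-j+1}}{1-p-q},
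$$

$$
\bar c(N,\vartheta)=\Big(\frac{1-\lambda_+^{N+1}}{1-\lambda_+}-1+J\Big)V_0+\frac{2\sigma^2m}{\vartheta}\sum_{j=1}^N\Phi\Big(\frac{\vartheta r\,a_{j,N}}m\Big)
$$

*for $\vartheta\overline H_\infty^2<1$, and $\bar c(N,\vartheta)=+\infty$ otherwise.*

*Proof.* See Appendix C. ∎

The same two steps give a high-probability bound for the averaged iterate $\bar x_K=\frac1{K+1}\sum_{k=0}^Kx_k$.

**Corollary 5.2.** *Under Assumptions 3.1 and 3.2, inequality (5.2) remains true with $\Phi(t)$ replaced by $\log\frac{2^t}{1-t}\le\Phi(t)$. Moreover, for $K\ge1$ and $u>1$,*

$$
\mathbb P\Big(f(\bar x_K)-f_*\ge\frac{C_KV_0}{m(K+1)}+2\sigma^2\overline H_\infty^2(u+\log2)\Big)\le e^{-K(u-1-\log u)} .
$$

*Proof.* In (C.2), bound the probability by $\min\{1,2e^{-z}\}$. The result is $2^t/(1-t)$, and $2^t\le1+t$ on $[0,1]$. This proves the first claim.

By convexity, (C.1) and $rh_n/m\le\overline H_\infty^2$, the displayed event implies $\sum_{j=1}^K\|w_j\|^2/(2\sigma^2)\ge K(u+\log2)$. By Markov's inequality and the first claim's moment bound, this has probability at most $e^{-Ktu}(1-t)^{-K}$. Take $t=1-1/u$. ∎

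**Remark 5.3.** If $b=0$, $c_1=0$ or $c_1\ge1$, then $bc_1\le bc_1^2$. So the matrix inequality printed in [1] implies ours, and we obtain the theorem exactly as printed. If $0<c_1<1$, the printed inequality is ours with $b/c_1$ in place of $b$. It then gives (5.3) once the factor $c_1$ is deleted from the last term of $p$ and of $q$.

Some change is necessary in that range. Take

$$f(x)=\tfrac12x^2,\quad \mu=1,\quad L=2,\quad \alpha=\tfrac12,\quad \beta=\nu=0,\quad b=\tfrac14,\quad c_1=\tfrac1{32},$$

and let $\tilde P$, $a$, $c_0$ and all $\rho_i$ vanish. The printed quadratic form equals $\frac{c_1}2(x-g)^2\ge0$, and $p=\frac18$, $q=0$, $m>0$. The noise $w_j\equiv0$ satisfies Assumption 3.1 for every $\sigma>0$. From $x_0=1$ we get $x_1=\frac12$, so $R_1(\theta)=\frac{10}{32}$. But for any fixed admissible $\theta$, we have $\overline R_1(\theta)\le\frac9{32}+O(\sigma^2)$ as $\sigma\to0$.

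## 6. Conclusion

The finite-horizon risk bound for GMMs follows from a deterministic weighted bound on the cumulative suboptimality and a one-step exponential moment of the noise. The two expressions in the original bound are two ways of estimating the same weights. For quadratics, the exact index comes from the Jacobian of a triangular change of variables.

## Appendix A. The Lyapunov inequality

**Lemma A.1** (cf. [2]). *Under Assumption 3.2, for every error sequence and every $k\ge0$,*

$$m\big(f(x_k)-f_*\big)\le V_k,\qquad V_{k+1}\le pV_k+qV_{k-1}+r\|w_{k+1}\|^2 .$$

*Proof.* Translate so that $x_*=0$ and $f_*=0$, and write $F_k=f(x_k)$. Then $\frac\mu2\|x_k\|^2\le F_k\le\frac L2\|x_k\|^2$. Minimizing over the second argument gives $\tilde P[x_k,x_{k-1}]\ge\tilde r(\tilde P)\|x_k\|^2$. Since $\tilde r(\tilde P)\ge0$, the first inequality follows.

For the second, evaluate the forms at $(x,x^-,g,w)=(x_k,x_{k-1},\nabla f(y_k),w_{k+1})$, so that $y=y_k$ and $x^+=x_{k+1}$. Smoothness and strong convexity give

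$$\ell_\mu(z)\le f(z)-f(y)\le\ell_L(z)\ \text{ for all }z,\qquad \langle g-\mu y,\,g-Ly\rangle\le0 .$$

The last inequality is [11, Theorem 2.1.12] for the points $y$ and $0$. Thus $\mathcal M_0\le0$. In the resulting bound for $\mathcal M_1$, the terms $f(y)$ cancel:

$$\mathcal M_1\le\rho_0^2F_k-F_{k+1}+\tfrac{L\alpha^2}2\|w\|^2+\rho_1^2V_k+\rho_2^2F_k+\rho_3^2F_{k-1}.$$

Insert this into $\mathcal M_2+c_1\mathcal M_1\ge0$ and use $c_1F_j\le V_j$ for $j\ge-1$. We obtain

$$V_{k+1}\le(\rho_0^2+c_1\rho_1^2+\rho_2^2)V_k+\rho_3^2V_{k-1}+bc_1^2\|g\|^2+r\|w\|^2 .$$

It remains to note that

$$c_1\|g\|^2\le c_1L^2\|(1+\nu)x_k-\nu x_{k-1}\|^2\le\frac{4L^2}\mu\big((1+\nu)^2V_k+\nu^2V_{k-1}\big).\qquad∎$$

**Comparison with the matrices of [1, Theorem A.1].** Order the variables as $(x,x^-,g,w)$, and use the matrix names of that theorem.

- The form of $\tilde M_0$ is $\mathcal M_0$.
- Within $\tilde M_1$, the forms of $\tilde X_2$ and $\tilde X_3$ are $\ell_\mu(x)$ and $\ell_\mu(0)$, and the form of $\tilde Z$ is the second line of $\mathcal M_1$.
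- The matrix $\tilde X_1$, together with the last row and column of $\tilde M_1$, gives $-\ell_L(x^+)+\frac{L\alpha^2}2\|w\|^2$. To see this, expand using $x^+-y=(\beta-\nu)(x-x^-)-\alpha(g+w)$.
- The form of $\tilde M_2$ is $\mathcal M_2$, with $bc_1$ in place of $bc_1^2$.

The further condition $c_1+\tilde P_{11}>0$ listed there follows from $m>0$.

## Appendix B. Proof of Theorem 4.1

**Reduction to one coordinate.** In an orthonormal eigenbasis of the Hessian, the coordinates of $x_k-x_*$ are independent processes. Fix one, multiply it by $\sqrt d/(\alpha\sigma)$, and call the result $v_k$. Dropping the indices $i$ and $\lambda$, we have

$$v_{k+1}+\tilde bv_k+\tilde cv_{k-1}=\zeta_{k+1},\qquad \zeta_1,\zeta_2,\dots\ \text{i.i.d. }\mathcal N(0,1).$$

The expectation in (1.1) is the product, over the coordinates, of

$$E_K(t)=\mathbb E\exp\Big(\frac t2\sum_{k=0}^Kv_k^2\Big)\ge1,\qquad t=\frac{\theta\alpha^2\lambda}{2d}.$$

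Also $\theta H_\infty^2/d$ is the largest of the ratios $t/\tilde s^2$.

**The case $t<\tilde s^2$.** The Fejér–Riesz theorem [12] says that a strictly positive cosine polynomial of degree at most two equals $|\psi(e^{i\omega})|^2$ for a unique real polynomial $\psi(z)=\psi_0+\psi_1z+\psi_2z^2$ with $\psi_0>0$ and no zeros in $|z|\le1$. Apply it to $|\phi|^2-t$. Comparing coefficients gives

$$
\psi_0\psi_2=\tilde c,\qquad\psi_1(\psi_0+\psi_2)=\tilde b(1+\tilde c),\qquad\psi_0^2+\psi_1^2+\psi_2^2=1+\tilde b^2+\tilde c^2-t.\tag{B.1}
$$

Define a symmetric matrix $Y$ by

$$Y_{11}=1-\psi_0^2,\qquad Y_{12}=\tilde b-\psi_0\psi_1,\qquad Y_{22}=\psi_2^2-\tilde c^2 .$$

These three definitions and (B.1) match the six coefficients in the identity

$$
tv^2+Y[v^+,v]-Y[v,v^-]=(v^++\tilde bv+\tilde cv^-)^2-(\psi_0v^++\psi_1v+\psi_2v^-)^2.\tag{B.2}
$$

By (B.2), the form $Y$ is nonincreasing along every noiseless trajectory. Such trajectories tend to zero, so $Y\succeq0$.

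Put $\eta_{k+1}=\psi_0v_{k+1}+\psi_1v_k+\psi_2v_{k-1}$. Summing (B.2) gives

$$t\sum_{k=0}^Kv_k^2-\sum_{k=1}^{K+1}\zeta_k^2=Y[v_0,v_{-1}]-Y[v_{K+1},v_K]-\sum_{k=1}^{K+1}\eta_k^2 .$$

The map $\zeta\mapsto\eta$ on $\mathbb R^{K+1}$ is affine and triangular, with diagonal entries $\psi_0$. Changing variables in the Gaussian integral therefore yields

$$
E_K(t)=\psi_0^{-(K+1)}\,e^{Y[v_0,v_{-1}]/2}\;\mathbb E'e^{-Y[v_{K+1},v_K]/2},\tag{B.3}
$$

where the $\eta_k$ are i.i.d. standard normal under $\mathbb E'$.

Because $\psi$ has no zeros in the closed disc, $v_k$ is a stable autoregression under $\mathbb E'$, so its second moments are bounded. By Jensen's inequality, the last expectation in (B.3) is bounded away from zero uniformly in $K$. It is at most one since $Y\succeq0$. Hence

$$
\lim_{K\to\infty}\frac{\log E_K(t)}{K+1}=-\log\psi_0=-\tfrac12\log(1-Y_{11}).\tag{B.4}
$$

The location of the zeros also gives $\psi(\pm1)>0$ and $|\psi_2|<\psi_0$. Thus $\psi_0+\psi_2=\frac12(\psi(1)+\psi(-1))=\tau$. Together with $\psi_0\psi_2=\tilde c$, this shows

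$$
\psi_0=\tfrac12\big(\tau+\sqrt{\tau^2-4\tilde c}\,\big).\tag{B.5}
$$

**The case $t=\tilde s^2$.** Let $t'\uparrow t$. The right side of (B.5) is continuous in $t'$, and $Y$ stays bounded by (B.1). Since $E_K(t)\ge E_K(t')$, we get $\liminf_K\frac{\log E_K(t)}{K+1}\ge-\log\psi_0$, with $\psi_0$ given by (B.5) at $t$. If this $\psi_0$ is positive, then (B.3) and monotone convergence give $E_K(t)\le C\psi_0^{-(K+1)}$ with $C$ independent of $K$. So the limit is again $-\log\psi_0$. Summing over the coordinates proves (b).

**The case $t>\tilde s^2$.** Write $E_K(t)$ as an integral over $v_1,\dots,v_K$. The quadratic part of the exponent is $-\frac12$ times

$$\sum_{k=1}^K\big(|v_k+\tilde bv_{k-1}+\tilde cv_{k-2}|^2-t|v_k|^2\big),\qquad v_0=v_{-1}=0 .$$

Choose $|z|=1$ with $|\phi(z)|=\tilde s$. At $v_k=z^{-k}$, $1\le k\le K$, this form equals $K(\tilde s^2-t)+O(1)$. For large $K$ its real symmetric matrix therefore has a negative eigenvalue, and the integral diverges. This proves (c).

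**The Riccati equation.** By (B.4), part (a) follows once we show that $\frac{\gamma^2}{\alpha^2}Y$ is the unique stabilizing solution of (4.1) when $t<\tilde s^2$.

For a symmetric $W$ with $W_{11}\ne1$, put

$$N=\frac{\mathsf e^\top W\tilde A}{1-W_{11}},\qquad D=\tilde A^\top W\tilde A+(1-W_{11})N^\top N+t\,\mathsf e\mathsf e^\top-W .$$

Then $\frac{\gamma^2}{\alpha^2}W$ is a stabilizing solution exactly when $D=0$ and $\tilde A+\mathsf eN$ is stable. With $\xi=(v,v^-)^\top$ and $\zeta=v^++\tilde bv+\tilde cv^-$, completing the square in $\zeta$ gives

$$
tv^2+W[v^+,v]-W[v,v^-]=\zeta^2-(1-W_{11})(\zeta-N\xi)^2+\xi^\top D\xi.\tag{B.6}
$$

For $W=Y$, comparison with (B.2) gives $D=0$ and $\psi_0(\zeta-N\xi)=\psi_0v^++\psi_1v+\psi_2v^-$. So $\tilde A+\mathsf eN$ generates the recursion $\psi_0v^++\psi_1v+\psi_2v^-=0$, which is stable.

Conversely, let $W$ give a stabilizing solution, and write $\zeta-N\xi=v^++b'v+c'v^-$. Evaluate (B.6), as an identity of Hermitian forms, at $(v^+,v,v^-)=(1,z,z^2)$ with $|z|=1$. This gives

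$$|\phi(z)|^2-t=(1-W_{11})\,|1+b'z+c'z^2|^2 .$$

By uniqueness of $\psi$, the right sides of (B.2) and (B.6) agree. Hence $W=Y$. ∎

**The test used in [1].** The matrix in Remark 4.2 is $\tilde A+\mathsf e\mathsf e^\top Y$. It is stable exactly when $\chi(z)=\phi(z)-Y_{11}z-Y_{12}z^2$ satisfies $\chi(\pm1)>0$ and $\tilde c-Y_{12}<1$. Since $\psi_0\le1$ and $0<\psi(\pm1)<\phi(\pm1)$, we have

$$Y_{11}\pm Y_{12}=\phi(\pm1)-\psi_0\psi(\pm1)>0 .$$

It follows that $\chi(1)=\psi_0\psi(1)>0$, that $\chi(-1)>\phi(-1)>0$, and that $\tilde c-Y_{12}<\tilde c+Y_{11}=1-\psi_0(\psi_0-\psi_2)<1$.

## Appendix C. Proof of Theorem 5.1

By induction from (5.1), $0\le h_{n-1}\le h_n\le\frac1{1-p-q}$ for all $n\ge0$.

**Step 1: summation along the path.** By Lemma A.1,

$$V_j-pV_{j-1}-qV_{j-2}\le r\|w_j\|^2 .$$

Multiply by $h_{K-j}$ and add over $j=1,\dots,K$. For $1\le k\le K$, the coefficient of $V_k$ is $h_{K-k}-ph_{K-k-1}-qh_{K-k-2}=1$. The coefficients of $V_0$ and $V_{-1}$ are $1-h_K$ and $-qh_{K-1}$. Since $V_{-1}=V_0$, we obtain

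$$
mS_K\le\sum_{k=0}^KV_k\le C_KV_0+r\sum_{j=1}^Kh_{K-j}\|w_j\|^2.\tag{C.1}
$$

**Step 2: taking the expectation.** Let $Z_j=\|w_j\|^2/(2\sigma^2)$. Assumption 3.1 says that $\mathbb P(Z_j\ge z\mid\mathcal F_{j-1})\le2e^{-z}$. So for $0\le t<1$,

$$
\mathbb E[e^{tZ_j}\mid\mathcal F_{j-1}]=1+\int_0^\infty te^{tz}\,\mathbb P(Z_j\ge z\mid\mathcal F_{j-1})\,dz\le1+\frac{2t}{1-t}=e^{\Phi(t)}.\tag{C.2}
$$

The numbers $t_j=\theta rh_{K-j}/m$ are deterministic and at most $\theta\overline H_\infty^2<1$. Using (C.1) and conditioning on $\mathcal F_{K-1},\dots,\mathcal F_0$ in turn,

$$\log\mathbb E\,e^{\theta S_K/(2\sigma^2)}\le\frac{\theta C_KV_0}{2\sigma^2m}+\log\mathbb E\,e^{\sum_{j=1}^Kt_jZ_j}\le\frac{\theta C_KV_0}{2\sigma^2m}+\sum_{j=1}^K\Phi(t_j).$$

This proves (a).

**Step 3: recovering the constants of [1].** Put $s=\lambda_+-p\ge0$ and $G_n=\sum_{i=0}^n\lambda_+^i$. Then $\lambda_+s=q$, $J=1/(1+s)$ and $(1-\lambda_+)(1+s)=1-p-q$. In particular, $\lambda_+<1$ and $a_{j,N}=JG_{N-j}$.

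The recursion (5.1) reads $h_n+sh_{n-1}=1+\lambda_+(h_{n-1}+sh_{n-2})$. Hence

$$h_n+sh_{n-1}=G_n\quad(n\ge0),\qquad C_n+sC_{n-1}=G_n+qG_{n-1}=\frac{G_n-1+J}{J}\quad(n\ge1).$$

Both $h$ and $C$ are nonnegative and nondecreasing. Any such sequence $u$ satisfies $u_n\le u_n+su_{n-1}$ and $u_n\le J(u_{n+1}+su_n)$. Therefore

$$h_{K-j}\le\min\Big\{\frac{a_{j,K}}J,\ a_{j,K+1}\Big\},\qquad C_K\le\min\Big\{\frac{G_K-1+J}J,\ G_{K+1}-1+J\Big\}.$$

The function $\Phi$ is nonnegative and increasing. The first entries of these minima thus bound the right side of (5.2) by $\frac1J\bar c(K,\theta/J)$, a bound that is trivial when it is infinite. The second entries bound it by $\bar c(K+1,\theta)$, which contains one further nonnegative summand. This proves (b). ∎
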